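# Off-Manifold Detergent Has No Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is fairwashed when its explanations are changed while its outputs on the data are kept. The accepted reason why this is possible is that a low-dimensional data manifold leaves the derivatives across it undetermined. This is true for smooth functions. We prove that it fails, in wide generality, for the models used in machine learning. On an algebraic manifold, even a short arc, two standard networks of any size with the same outputs have the same gradient explanations, unless the features obey a linear relation. On data generated by almost any decoder with a wide, smooth last hidden layer, the same holds for all closed-form models, including transformers. We then prove a dichotomy for all analytic data and all models built from arithmetic, exponentials, logarithms and comparisons. Either exact manipulation is possible on part of the data, or, within each architecture, an output change of $\epsilon$ changes most explanations by only $O(\epsilon)$, however large the weights are.

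## 1 Introduction

A bank that explains a rejected loan application wants the explanation to count as evidence about its decision. This requires that the bank could not have produced the same scores together with a more convenient explanation.

Anders et al. (2020) argued that it always could. If the data lies on a manifold $S\subset\mathbb R^D$ of dimension $d<D$, a classifier $g$ can be replaced by a smooth function $\tilde g$ with the same values on $S$ and arbitrary normal derivatives. As a defence, they proposed tangent-space-projected (tsp) explanations, which discard the normal directions.

Their $\tilde g$ is built from a partition of unity, whereas a bank has to deploy a program. The only program for which they obtain exact agreement uses a linear relation between features. Universal approximation does not close this gap, since it yields only approximate agreement, with networks of growing size.

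In this paper, we show that the deciding property is not the dimension of the data manifold but whether it has an equation that a model can express. Our main contributions are:

- On algebraic data, linear relations are the only source of exact manipulations for fully connected, convolutional, residual and recurrent networks with the usual activations (Theorem 2).
- On data from a generic wide decoder, no closed-form model of any size can be manipulated exactly, even if $d=1$ (Theorem 3).
- For all analytic data, the absence of exact manipulations implies Lipschitz robustness to approximate ones, uniformly over all weights of an architecture. Tangent-space projection then gains at most a constant factor (Theorem 4).

### 1.1 Related Works

Model manipulation was demonstrated by Heo et al. (2019) and Slack et al. (2020). Our starting point is the geometric account of Anders et al. (2020). Freedom away from the data also underlies the lower bound of Dong & Ma (2023) for ReLU networks and the analysis of Watanabe (2026).

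Fefferman (1994) and Vlačić & Bölcskei (2021) recover sigmoidal networks from their complete input-output map. We recover that map from its values on a set of measure zero, with no genericity assumption on the networks.

Our method comes from the theory of elementary functions. Without the Gaussian distribution function, Theorem 1 is the structure theorem of Risch (1979), which also follows from Ax (1971). We add that function by Ax's method; see Singer et al. (1985) and Blázquez-Sanz et al. (2021) for related extensions. Theorem 3 is in the spirit of Ritt's (1925) work on elementary inverses, and its induction resembles that of Chow (1999). The use of series to control limits follows van den Dries et al. (1997). Marcotte & Bruna (2026) apply Ax's theorem to a different question, interpolation by attention networks.

### 1.2 Models and Data

**Models:** A *model* is a finite program over the reals. Its nodes are the inputs $x_1,\dots,x_D$, real constants, and the results of the operations
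$$v\pm w,\quad vw,\quad 1/v,\quad e^v,\quad \log v,\quad \Phi(v),\quad (w\text{ if }v>0,\text{ else }w')$$
on earlier nodes. Here $\Phi$ is the Gaussian distribution function. We set $1/0=0$ and $\log v=0$ for $v\le0$, and treat these cases as branches. The last node is the score $g$, and its gradient explanation is $h_g=\nabla g$.

This definition covers attention, layer normalization and expert routing. A model is *elementary* if it does not use $\Phi$, which excludes the exact GELU but not its tanh form. An *architecture* is a program in which some constants are left free as weights $\theta$.

**Gated networks:** These are the models whose nodes can be typed as *signals* or *gates* by the following rules.

- Inputs are signals, constants are gates, and every gate is also a signal.
- Sums and differences of signals are signals. So are a gate times a signal and the logarithm of a gate.
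- Arithmetic on gates gives gates. If $v$ is a signal, then $e^v$ and $\Phi(v)$ are gates.
- A branch between two nodes of one type has that type.

Thus sigmoid, tanh and softmax produce gates, while ReLU, ELU, softplus, SiLU, GELU and max-pooling produce signals. The product of two arbitrary signals is not allowed.

**Data:** We assume $x=X(t)$, where $t$ has a positive density on an open set $Z\subset\mathbb R^d$ and $X$ is analytic. We write $S=X(Z)$, and $P$ for the orthogonal projector onto the range of the Jacobian $X'(t)$.

**Definition 1.** The data is *rigid* for a class of models if, for every $u$ in the class and almost every data point $x$, the equation $u(x)=0$ implies that $u$ vanishes on a neighbourhood of $x$ in $\mathbb R^D$.

Take $u=g-\tilde g$. On rigid data, equal scores then imply equal gradients almost surely. If both models are analytic on $\mathbb R^D$ and agree with positive probability, they agree everywhere. In that case Integrated Gradients, SHAP, LIME and every other method that depends only on the function agree as well.

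## 2 Manipulation of Explanations

### 2.1 Mathematical Background

We work with germs of analytic functions at a point, and with the fields they generate over $\mathbb C$.

A *chain* is a finite list of germs that starts with the coordinates. Each later member is either algebraic over the field generated by its predecessors, or equals $e^v$, $\log v$ or $\Phi(v)$ for a predecessor $v$. The *exponent* of a step $e^v$ is $v$, and the exponent of a step $\log v$ is $\log v$. Such a step is *new* if its exponent is not a constant plus a rational combination of earlier exponents. A step $\Phi(v)$ is *new* if $v$ is nonconstant and differs, up to sign, from all earlier arguments of $\Phi$.

In Appendix A.1, we show:

**Theorem 1.** *A later member of a chain is transcendental over the field generated by its predecessors if and only if it arises from a new step.*

For a germ $f$ at $X(t_0)$, we call $\bar f=f\circ X$ its *pull-back*. We will use the following fact twice.

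$(\star)$ *If a domain $R$ is algebraic over a subring $R_0$, a homomorphism that is injective on $R_0$ is injective on $R$.*

Indeed, a nonzero element of $R$ is a root of a polynomial over $R_0$ with nonzero constant term.

Call a point *regular* for a model if every node is analytic and of constant sign ($+$, $-$ or $0$) near it. At a regular point, backpropagation gives the true gradient. On rigid data almost every point is regular, by induction over the nodes. The next lemma disposes of branches.

**Lemma 1.** *Consider all models, or all gated networks. Suppose that no nonzero germ at a data point, computed without branches in this class, has zero pull-back. Then the data is rigid for the class.*

**Proof:** Assume that the first $j$ nodes are regular at $X(t)$ for all $t$ in an open set of full measure. Near such a point the branches are fixed, so the next node is a germ of the stated kind. Either it is zero, or the zeros of its pull-back form a locally closed null set. Remove these zeros, using countably many neighbourhoods. By induction, almost every data point is regular. A node that vanishes at a regular point vanishes near it. $\square$

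### 2.2 Explanation Manipulation: Algebraic Data

**Assumption:** $Z$ is connected and the coordinates $X_i$ are algebraic functions of $t$.

**Theorem 2.** *If $S$ lies in no hyperplane, the data is rigid for gated networks. In general, the same holds within the affine hull of $S$.*

For example, an arbitrarily short arc of $(t,t^2,\dots,t^D)$ determines every tanh, softplus, SiLU or GELU network on all of $\mathbb R^D$, among such networks of all sizes.

**Proof:** The second statement follows from the first by choosing coordinates on the affine hull. We may therefore assume that the germs $1,X_1,\dots,X_D$ are linearly independent.

Fix a gated network without branches near a data point. The coordinates $t$, followed by the pull-backs of the nodes, form a chain. We go through the nodes in order, and let $\Gamma$ be the $\mathbb C$-algebra generated by the gates so far. We maintain lists of gates $\gamma_1,\dots,\gamma_a$ and of logarithm nodes $\ell_1,\dots,\ell_b$ such that:

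1. the $\bar\gamma_i$ and $\bar\ell_j$ together are algebraically independent over $\mathbb C(t)$;
2. $\Gamma$ is algebraic over $\mathbb C[\gamma]$;
3. every signal lies in the $\Gamma$-span $V$ of $1$, the $x_i$ and the $\ell_j$.

These properties imply that *pull-back is injective on $V$*. It is injective on $\Gamma$ by $(\star)$. By 1 and 2, the fraction field of $\bar\Gamma$ and the field $\mathbb C(t,X,\bar\ell)$ are algebraically independent over $\mathbb C$. Since $\mathbb C$ is algebraically closed, they are linearly disjoint (Lang, 2002, VIII.4). The germs $1,X_i,\bar\ell_j$ are linearly independent over $\mathbb C$, and hence over $\bar\Gamma$. This gives injectivity on $V$.

Initially both lists are empty, and the permitted arithmetic preserves 1–3. Consider a node $e^v$, $\Phi(v)$ or $\log v$. If its pull-back is a new step, we append the node to the appropriate list, and Theorem 1 preserves 1. Suppose it is not new. The earlier exponents $\lambda_i$ are signals and the $e^{\lambda_i}$ are gates, so there are three cases.

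- For $e^v$, we have $\bar v=c+\sum q_i\bar\lambda_i$ with rational $q_i$. By injectivity on $V$, the same relation holds without bars. Hence $e^v$ is algebraic over $\Gamma$.
- For $\Phi(v)$, injectivity on $V$ shows that $v$ is constant or equals $\pm w$ for an earlier argument $w$. Since $\Phi(-w)=1-\Phi(w)$, the node lies in $\Gamma$.
- For $\log v$, we have $\log\bar v=c+\sum q_i\bar\lambda_i$. Multiply by a common denominator and exponentiate. This gives a relation between gates, which holds without bars by injectivity on $\Gamma$. Taking logarithms again shows that $\log v\in V$.

Thus 1–3 hold throughout. The output lies in $V$, so Lemma 1 applies. $\square$

**Intuition:** Given its gates and logarithms, a network is affine in its input. These are algebraically independent of the position on the manifold, so they cannot help to express a curved equation.

The restriction on products is necessary. A SwiGLU layer computes $vw=\mathrm{SiLU}(v)w-\mathrm{SiLU}(-v)w$. A network with such layers can add any polynomial equation of $S$ to its score. We show next that this power is of no use on generated data.

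### 2.3 Explanation Manipulation: Generated Data

**Assumption:** The data comes from a decoder
$$X(t)=B\,\sigma\big(Ay(t)+b\big)+b' .$$
Here $y$ is any vector of models whose Jacobian is nonzero almost everywhere; it represents the earlier layers. The last hidden layer has $m$ units, and $\sigma$ is sigmoid, tanh, softplus, SiLU or GELU. We take $Z$ to consist of regular points of $y$. This removes only a null set, by Lemma 1 for the identity map.

**Theorem 3.** *Let $m>D$. For almost every $A$, and then almost every $B$, the data is rigid for all models.*

The exceptional set does not depend on the model. The attacker may know the decoder and use any size and any real weights.

**Proof:** Cover $Z$ by countably many balls on which the branches of $y$ are fixed. By the identity theorem, algebraic relations between germs are the same throughout a ball. It thus suffices to treat one ball.

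*Step 1: the hidden units are algebraically independent.* Take a chain containing $y$, with field $F_0$, and put $p=Ay+b$. Append the $p_j$, and then the $\Phi(p_j)$ for GELU or the $e^{p_j}$ otherwise. One of these steps fails to be new only if $A$ satisfies one of countably many nontrivial affine conditions. For almost every $A$, the appended functions are therefore algebraically independent over $F_0$.

For softplus, we also append the $\log(1+e^{p_j})$. These steps are new, since otherwise a nontrivial product $\prod(1+e^{p_j})^{n_j}$ with integer exponents would be a Laurent monomial in the $e^{p_j}$ over $F_0$. In all cases the units $\sigma(p_j)$ are algebraically independent. Append them to the chain, and call its field $F$.

*Step 2: the output hides the decoder's internal quantities.* Let $\mathcal I$ consist of the nonconstant arguments of $\Phi$ in this chain, together with $\lambda$ and $e^\lambda$ for every nonconstant rational combination $\lambda$ of its exponents. This set is countable and nonempty. We claim that, for almost every $B$,
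$$f,X_1,\dots,X_D\ \text{ are algebraically independent for every } f\in\mathcal I. \tag{1}$$

In characteristic zero, algebraic independence is linear independence of Kähler differentials. Take $D+1$ hidden units. The spans of the differentials of any $D$ of them have zero common intersection, so one of these spans does not contain $\mathrm df\ne0$. Hence $\mathrm df\wedge\mathrm dX_1\wedge\dots\wedge\mathrm dX_D$ is a nonzero polynomial in $B$. It vanishes only on a null set, which proves (1).

*Step 3: no model creates a relation.* Fix a model without branches near a data point. Its nodes form a chain in the variables $x$. For an initial part of this chain, let $R$ be the algebra it generates and $z_1,\dots,z_r$ the nodes from new steps. We prove by induction that $\bar z_1,\dots,\bar z_r$ are algebraically independent over $F$.

This hypothesis has two consequences. First, pull-back is injective on $\mathbb C[x,z]$, and hence on $R$ by $(\star)$. Second, *no $f\in\mathcal I$ is algebraic over $\bar R$*. Indeed, $f$ is algebraic over $F$, so by (1) the germs $f,X,\bar z$ are algebraically independent, whereas $\bar R$ is algebraic over $\mathbb C(X,\bar z)$.

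Append the pull-backs of the nodes to the decoder's chain. Suppose that the next node is new in the model's chain but that its pull-back is not new in the combined chain.

If the node is $\Phi(v)$, then $\bar v$ is constant or equals an earlier argument up to sign. Injectivity excludes constants and the model's own arguments. The second consequence excludes those of the decoder.

Otherwise, the pulled-back exponent equals $c+\lambda+\bar\kappa$, where $\lambda$ and $\kappa$ are rational combinations of the exponents of the decoder and the model respectively. For a node $e^v$, this gives $\lambda\in\bar R$. For a node $\log v$, it makes $e^\lambda=\bar v e^{-c-\bar\kappa}$ algebraic over $\bar R$. In both cases $\lambda$ must be constant. The relation then holds without bars, exactly as in the proof of Theorem 2, so the node was not new.

This contradiction shows that new steps remain new. Theorem 1 completes the induction. Pull-back is therefore injective on the algebra of all nodes, and Lemma 1 applies. $\square$

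**Intuition:** To recognize the manifold, a formula has to undo the decoder one operation at a time. A wide last layer mixes the hidden units so that no first operation can be undone.

The condition $m>D$ is sharp. Take $y(t)=t$, $\sigma=\tanh$, $d<D$ and $m\le D$. Either the data lies in a hyperplane, or $B$ is invertible. In the latter case, $\operatorname{artanh}(B^{-1}(x-b'))$ lies in a hyperplane, which gives an elementary equation of $S$.

### 2.4 Explanation Manipulation: Practice

**Credit Assessment:** Anders et al. hide a protected feature by using the relation $x_{\rm taxes}=0.4\,x_{\rm income}$. Suppose that the features are age, income and taxes, and that the tax is progressive, say $0.2\,x_{\rm income}+0.1\,x_{\rm income}^2$. The data still has a normal direction. By Theorem 2, however, gated networks with the same scores give almost every applicant the same gradient explanation.

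**Autoencoders:** Their estimate of the tangent space is motivated by autoencoders with zero reconstruction error. For the data of Theorem 3, no finite autoencoder with a bottleneck narrower than $D$ attains this limit. By rigidity it would reconstruct an open subset of $\mathbb R^D$ through an analytic map into fewer than $D$ dimensions, which is impossible.

## 3 Robust Explanations

An attacker will accept a small change in the scores. Since the weights are unbounded, such attacks might become arbitrarily accurate without ever becoming exact. We now rule this out.

### 3.1 Robust Explanations: Theory

**Theorem 4.** *Suppose that the data is rigid for elementary models. For every elementary architecture and every $\delta>0$, there is a constant $C$ with the following property. Any two models $g,\tilde g$ of this architecture satisfy, for every $\epsilon\ge0$,*
$$\Pr\Big(|g-\tilde g|\le\epsilon\ \text{ and }\ \|h_g-h_{\tilde g}\|>C\epsilon\Big)\le\delta, \tag{2}$$
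$$\Pr\Big(\|h_g-h_{\tilde g}\|>C\,\|Ph_g-Ph_{\tilde g}\|\Big)\le\delta. \tag{3}$$
*Conversely, if the data is not rigid for elementary models, then (2) fails at $\epsilon=0$ for some elementary architecture and some $\delta>0$.*

In particular, (2) and (3) hold for the data of Theorem 3, however small $d/D$ is.

The proof uses the structure $\mathbb R_{\rm an,exp}$. Its *definable* sets are those described by first-order formulas involving arithmetic, the exponential, and analytic functions restricted to compact cubes. It is o-minimal (van den Dries et al., 1994), which has three standard consequences (van den Dries, 1998):

- In a definable family, subsets of a line have a bounded number of components.
- In a definable family, functions of one variable have a bounded number of continuous monotone pieces.
- One can choose a point definably from each member of a definable family of nonempty sets.

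The main ingredient is proved in Appendix A.2.

**Lemma 2.** *Let the data be rigid for elementary models. Let $n(x,\theta)$ be the input gradient of an elementary architecture, computed by backpropagation, and let $\theta(s)$ be a definable curve. For almost every $t$, the following holds. If $n(X(t),\theta(s))\neq0$ for large $s$, its limiting direction as $s\to\infty$ is not orthogonal to the range of $X'(t)$.*

**Proof of Theorem 4:** The difference $u=g-\tilde g$ is an architecture whose weights $\theta$ comprise those of both models. For each $\theta$, its backpropagated gradient $n$ equals $\nabla u$ almost surely.

Finitely many compact cubes in $Z$ carry all but $\delta/2$ of the probability, and $t$ has a density. It thus suffices to make the exceptional sets small in volume within one such cube $Q$. Define
$$T(\theta,c)=\big\{t\in Q:\ \|X'(t)^\top n(X(t),\theta)\|<c\,\|n(X(t),\theta)\|\big\}.$$
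We claim that
$$\sup_\theta\ \operatorname{vol}T(\theta,c)\to0\quad\text{as }c\to0. \tag{4}$$

Suppose not. Then there is $\eta>0$ such that, for every $c>0$, some $T(\theta,c)$ has volume above $\eta$. Each such set contains a cube of a fixed side $\rho>0$. To see this, keep only the points $t$ for which the segment from $t$ to $t+\rho e_1$ lies in the set. This removes volume $O(\rho)$, uniformly in $\theta$ and $c$, and leaves a definable family. Repeat for the other axes. If $\rho$ is small, a point remains, and it is a corner of the desired cube.

By compactness, there is one smaller cube $U$ that lies in some $T(\theta,c)$ for arbitrarily small $c$, and hence for every $c$. Choose a definable curve with $U\subset T(\theta(s),1/s)$. At every $t\in U$, the gradient is then nonzero and its limiting direction is orthogonal to the range of $X'(t)$. This contradicts Lemma 2 and proves (4).

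Since $X'$ is bounded on $Q$ and $X'^\top n=X'^\top Pn$, (3) follows.

For (2), restrict $\bar u$ to a line parallel to the $i$-th axis. It has at most $M$ monotone pieces, with $M$ independent of the line and of $\theta$. The integral of $|\partial_i\bar u|$ over the part where $|\bar u|\le\epsilon$ is therefore at most $2M\epsilon$. Fubini's theorem and Markov's inequality give
$$\operatorname{vol}\{t\in Q:\ |\bar u|\le\epsilon,\ \|\nabla_t\bar u\|>L\epsilon\}=O(1/L),$$
uniformly in $\theta$ and $\epsilon$. Outside this set and $T(\theta,c)$, the bound $|u|\le\epsilon$ implies $\|\nabla u\|\le L\epsilon/c$ almost everywhere. Choosing $L$ large and $c$ small proves (2).

For the converse, take a model that violates rigidity and its first node $u$ that does so. With positive probability, the earlier nodes are regular with one fixed pattern of branches, and $u$ has a zero of finite order. Some derivative $\partial^\alpha u$ then vanishes with nonzero gradient with positive probability. For fixed branches this derivative is an elementary model, and the architecture $\theta\,\partial^\alpha u$ violates (2). $\square$

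**Intuition:** A sequence of ever better attacks within one architecture has a limiting direction. This direction is the gradient of an elementary model, which would itself be an exact attack.

### 3.2 Robust Explanations: Practice

**Auditing:** The sets $\{|g-\tilde g|>\epsilon\}$ of an elementary architecture form a class of finite VC dimension $\nu$ (Laskowski, 1992). Draw $O\big((\nu\log(1/\delta)+\log(1/\beta))/\delta\big)$ validation points. With probability $1-\beta$, any two models that agree within $\epsilon$ on these points do so on all but $\delta$ of the data (Blumer et al., 1989). On rigid data, their explanations then agree within $C\epsilon$ on all but $2\delta$ of it. This holds even if the bank sees the validation set, and it needs no estimate of the tangent space.

**Dependence on the architecture:** Our proof gives no value for $C$, and $C$ can grow exponentially with the size of the model. Let $f$ be a model with convenient explanations and put $\tilde g=f+q(g-f)$, where $q$ rounds to a grid of spacing $\epsilon$. On a fixed interval, rounding takes $O(\log(1/\epsilon))$ nodes by bit extraction (cf. Bartlett et al., 1998). The score changes by at most $\epsilon$, while $\nabla\tilde g=\nabla f$ away from the jumps.

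This attack uses no manifold, and it defeats tsp explanations as well. Our theorems are therefore consistent with the experiments of Anders et al., in which the outputs change by a small but nonzero amount.

## 4 Conclusion

Low dimension alone does not allow a model to be fairwashed. Exact manipulation requires an equation of the data that the model can express. Gated networks can express only the linear equations of algebraic data, and no model can express an equation of a generic wide decoder. In the latter case, unprojected gradient explanations are robust within every elementary architecture.

These results concern real arithmetic and analytic data. They give no protection along discrete features or flat pieces of the data, where linear relations hold. The main open problems are to bound $C$ effectively and to extend Theorem 4 to models that use $\Phi$.

## A Proofs

### A.1 Theorem 1

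A step that is not new is algebraic over its predecessors. The field of a chain in $d$ variables therefore has transcendence degree at most $d$ plus the number of new steps. Theorem 1 says that equality holds. This follows by applying the next proposition to the exponents and arguments of the new steps.

**Proposition 1.** *Let $z_1,\dots,z_n$ be germs in $t_1,\dots,t_d$ that are linearly independent over $\mathbb Q$ modulo constants. Let $w_1,\dots,w_m$ be nonconstant germs with distinct squares. Then $\mathbb C(t,z,e^z,w,\Phi(w))$ has transcendence degree at least $d+n+m$.*

**Proof:** Rescale $\Phi$ so that $\Phi'(w)=e^{-w^2/2}$, and put $G_j=e^{-w_j^2/2}$ and $\Phi_j=\Phi(w_j)$. We may assume that each $-w_j^2/2$ is a constant plus a rational combination of the $z_i$. Otherwise we add it to the $z_i$, which raises $n$ by one and the transcendence degree by at most one.

Let $\mathcal M$ be the field of meromorphic germs. Among its Kähler differentials over $\mathbb C$, define
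$$\alpha_i=\frac{\mathrm de^{z_i}}{e^{z_i}}-\mathrm dz_i,\qquad \omega_j=\frac{\mathrm dG_j}{G_j}+w_j\,\mathrm dw_j,\qquad \beta_j=\mathrm d\Phi_j-G_j\,\mathrm dw_j-\Phi_j\omega_j .$$
Each $\omega_j$ is the rational combination of the $\alpha_i$ that corresponds to $-w_j^2/2$. All these forms lie in the span of the differentials of our generators. They vanish under contraction with every $\partial/\partial t_a$, so their span meets that of the $\mathrm dt_a$ only in zero. It thus suffices to show that the $\alpha_i$ and $\beta_j$ are linearly independent over $\mathcal M$.

Direct calculation gives $\mathrm d\alpha_i=0$ and $\mathrm d\beta_j=\omega_j\wedge\beta_j$. By Cartan's formula, the Lie derivatives of all these forms along $\partial/\partial t_a$ vanish. Differentiating a shortest linear relation with one coefficient equal to $1$ shows that its coefficients are constant. Hence, for every subfamily, independence over $\mathbb C$ implies independence over $\mathcal M$.

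We use the following lemma (Ax, 1971; Rosenlicht, 1976). If $c_l\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum c_l\,\mathrm dy_l/y_l+\mathrm dv=0$, then all $y_l$ are constant. Given a relation among the $\alpha_i$, write its coefficients as integer combinations of such $c_l$. The lemma makes a nontrivial monomial in the $e^{z_i}$ constant, contrary to the hypothesis. So the $\alpha_i$ are independent.

Now suppose that
$$\sum_{j\in J}c_j\beta_j=\alpha, \tag{5}$$
where $\alpha$ is a complex combination of the $\alpha_i$, the constants $c_j$ are nonzero, and $J$ is minimal and nonempty, say $1\in J$. Apply $\mathrm d$ to (5), and subtract its wedge product with $\omega_1$. This gives
$$\sum_{j\in J\setminus\{1\}}c_j(\omega_j-\omega_1)\wedge\beta_j+\omega_1\wedge\alpha=0 .$$
By minimality, the $\alpha_i$ and the $\beta_j$ with $j\in J\setminus\{1\}$ are independent. Hence $\omega_j=\omega_1$ for all $j\in J$. Moreover, $\alpha=c\,\omega_1$ for some $c\in\mathbb C$, since $\omega_1\ne0$.

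It follows that $w_j^2=w_1^2+a_j$ and $G_j=b_jG_1$ with constants $a_j,b_j$, where $a_j\neq0$ for $j\ne1$. With $R=(c+\sum c_j\Phi_j)/G_1$, equation (5) becomes
$$\mathrm dR-Rw_1\,\mathrm dw_1=\sum_{j\in J}c_jb_j\,\mathrm dw_j .$$
So $R$ is algebraic over $\mathbb C(w_1)$. Take the normalized trace down to $\mathbb C(w_1)$. It commutes with differentiation, and it sends $w_j=\sqrt{w_1^2+a_j}$ to zero for $j\ne1$. We obtain a rational function $r$ with
$$r'(w)-w\,r(w)=c_1\neq0 .$$
A pole of $r$ would give a pole on the left. A nonzero polynomial $r$ would give positive degree, and $r=0$ gives zero. This is a contradiction. $\square$

### A.2 Lemma 2

We first recall the logarithmic-exponential series of van den Dries et al. (2001). Let $k\subset\mathbb R$ be a field closed under $\exp$ and under $\log$ of positive elements. All sums below are formal and have reverse well-ordered support.

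- $K_0$ consists of the sums $\sum c_r\tau^r$ with $c_r,r\in k$, where $\tau$ is infinitely large. The sums with only $r>0$ form $\mathcal A_0$.
- $K_{j+1}$ consists of the sums $\sum_{a\in\mathcal A_j}f_ae^a$ with $f_a\in K_j$. For $a>0$, the monomial $e^a$ exceeds all of $K_j$. The sums with only $a>0$ form $\mathcal A_{j+1}$.

The union of the $K_j$ is an ordered field with an exponential. Taking $\tau=s,\log s,\log\log s,\dots$ gives an increasing sequence of such fields. Their union $\mathbb T_k\subset\mathbb T_{\mathbb R}$ is closed under $\exp$ and $\log$.

The germs at $s=\infty$ of definable functions embed in $\mathbb T_{\mathbb R}$. The embedding preserves real constants, arithmetic, order, $\exp$ and restricted analytic functions (van den Dries et al., 1997). Every such germ is given by a finite expression in these operations and $\log$ (van den Dries et al., 1994). Only countably many Taylor coefficients enter its expansion, so its image lies in $\mathbb T_{k_0}$ for a countable $k_0$. We choose one such $k_0$ for all coordinates of $\theta(s)$ and all fixed constants of the architecture.

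**Choice of the point.** There are countably many elementary models $\varphi$ with constants in $k_0$. For almost every $t$, the point $x=X(t)$ is regular for all of them, and
$$X'(t)^\top\nabla\varphi(x)=0\quad\Longrightarrow\quad\nabla\varphi(x)=0. \tag{6}$$
Indeed, where the analytic function $\bar\varphi$ is not locally constant, its critical points form a null set. Where it equals a constant $c$, rigidity applied to $\varphi-c$ gives $\nabla\varphi=0$ almost everywhere.

Fix such a $t$, and let $k$ be the set of all numbers $\varphi(x)$. It is a field closed under $\exp$ and $\log$. By regularity, two of these models with the same value at $x$ agree near $x$. The rule $\varphi(x)\mapsto\nabla\varphi(x)$ therefore defines a derivation $\nabla:k\to k^D$. It vanishes on $k_0$, sends $x_i$ to the $i$-th unit vector, and satisfies $\nabla e^c=e^c\nabla c$.

**Extension to series.** Evaluate the architecture at $(x,\theta(s))$. All its nodes lie in $\mathbb T_k$, and hence in $\bigcup_jK_j$ for a suitable iterated logarithm $\tau$. Define
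$$\nabla\sum c_r\tau^r=\sum(\nabla c_r+c_r\nabla r\,\log\tau)\,\tau^r,\qquad \nabla\sum f_ae^a=\sum(\nabla f_a+f_a\nabla a)\,e^a,$$
and put $\nabla(r\log\tau)=\nabla r\,\log\tau$ for $r\in k$.

By induction, $\nabla$ maps $K_j$ into $(K_j+K_j\log\tau)^D$, commutes with infinite sums, and obeys the product rule. It also satisfies $\nabla e^f=e^f\nabla f$. This holds because $e^f$ is a finite product of monomials $e^a$, a number $e^c$, and the Taylor series of $\exp$ at an infinitesimal. Finally, $\nabla$ vanishes on the series of $\theta(s)$.

Thus $\nabla$ follows the rules of backpropagation at every node. Applied to the output, it gives the series of $n(x,\theta(s))$.

**Limiting directions.** The *direction* of a nonzero vector $v$ of series is the line spanned by the real vector infinitely close to $v/\|v\|$. We claim:

*If $f\in K_j+k\log\tau$ and $\nabla f\ne0$, then $\nabla f$ has the direction of $\nabla c\neq0$ for some $c\in k$.*

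For $j=0$, write $f=\sum c_r\tau^r+r_0\log\tau$. In $\nabla f$, the coefficient of $\tau^r$ is $\nabla c_r$. The coefficient of $\tau^r\log\tau$ is $c_r\nabla r$ for $r\ne0$, and $\nabla r_0$ for $r=0$. The largest of these monomials with a nonzero coefficient determines the direction, which has the claimed form.

For the inductive step, write $f=f_0+\sum_{a\ne0}f_ae^a$, with $f_0\in K_j+k\log\tau$ and nonzero $f_a\in K_j$. Factoring out the leading term of $f_a$ shows that $\log|f_a|\in K_j+k\log\tau$, and
$$\nabla f=\nabla f_0+\sum_{a\neq0}f_a\,\nabla\big(\log|f_a|+a\big)\,e^a .$$
The nonzero term with the largest $a$ dominates the rest. It is a scalar multiple of $\nabla$ applied to an element of $K_j+k\log\tau$. The claim follows by induction.

Since the embedding preserves order and real constants, the limiting direction of $n(x,\theta(s))$ is the direction of its series. By the claim, it is spanned by a nonzero vector $\nabla\varphi(x)$. By (6), this vector is not orthogonal to the range of $X'(t)$. $\square$
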